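# Capturing Belief Update Without Deferring Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern (1999) proved that, over a finite language, Katsuno–Mendelzon (KM) update amounts to conditioning a lexicographic prior on runs. Such priors place changes as late as possible, and they asked whether update can be captured without this defect. We determine exactly when it can. We keep their assumptions that the language is finite, that every finite history has nontrivial plausibility, and that observations are true and carry no further information, but we allow any qualitative prior. A system *defers* if the agent sometimes considers a history possible while ruling out an earlier timing of the same changes that fits her observations. We show that a KM update is captured by a system that does not defer if and only if it satisfies the first Darwiche–Pearl postulate, C1. If C1 holds, the prior can be chosen to compare runs by their sequences of changes alone. If C1 fails, every system capturing the operator defers on some sequence of at most four observations. The characterization extends to all operators satisfying the KM postulates U1–U4 and U8.

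## 1. Introduction

Belief update (Katsuno & Mendelzon, 1991) describes how an agent's beliefs should follow a changing world. Its postulates, U1–U8, concern only her beliefs about the present. Friedman and Halpern (1999) gave a model that also accounts for her beliefs about the past: she has a prior plausibility measure on runs, and conditions it on what she observes. Their representation theorem for update (their Theorem 6.2) says that U1–U8 hold exactly for the operators obtained in this way from certain lexicographic priors.

These priors postpone every change for as long as they can. An agent who finds her parked car short of fuel concludes that the fuel vanished a moment ago, and cannot conclude that someone drove the car earlier. Friedman and Halpern note that other priors satisfying the postulates might explain such an observation differently. They leave open whether update has a natural representation in their framework that avoids the problem.

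We answer this question by removing the restriction on the form of the prior. We retain a finite language and their conditions UPD3 and UPD4, which say that no finite history is excluded and that an observation conveys only its own truth. We treat all *pointwise* operators, meaning those that satisfy U1–U4 and U8. The answer turns on a postulate that Darwiche and Pearl (1997) proposed for iterated revision:

> **C1** If $\psi$ implies $\varphi$, then $(\mu\diamond\varphi)\diamond\psi$ is equivalent to $\mu\diamond\psi$.

If a pointwise operator satisfies C1, we capture it with a prior that ignores timing. The agent supposes that the world is moving, at an unknown speed, along one of several *itineraries*, and prefers the histories that require the least progress. This gives a new representation theorem. It also gives a system that satisfies all of U1–U8 and in which the agent comes to believe that her car was borrowed.

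If a pointwise operator violates C1, no choice of prior avoids deferral. This is the case for the operators of Winslett (1988) and Forbus (1989) over two or more independent propositions. We identify the least weakening of these two operators that can be captured without deferral.

Several earlier approaches obtain better explanations of observations by moving away from KM update. They include Markovian priors (Friedman & Halpern, 1996), generalized update (Boutilier, 1998), and belief extrapolation (Dupin de Saint-Cyr & Lang, 2011). Berger, Lehmann, and Schlechta (1999) characterize the operators induced by a ranking of histories; their semantics validates C1, but not U8. Our question is different: given the operator, which beliefs about the past does it force?

The closest antecedent of our construction is in conditional logic, where the analogue of C1 is called *Flattening*. Building on van Fraassen (1976), Dorr and Mandelkern (2024) show that Stalnaker's logic with Flattening is the logic of transfinite sequences of worlds. The idea of matching this axiom with transfinite sequences is theirs. When updating a single world always yields a single world, our representation of the operator by itineraries is essentially their representation. Holliday (2024) studies Flattening for set-valued selection functions. What we add is the representation of set-valued operators by families of sequences, the use of these families to define priors on runs, and the proof that C1 is necessary to avoid deferral.

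Versions of the Darwiche–Pearl postulates for update have been studied by Fermé and Gonçalves (2023) and Guan et al. (2023). The latter report that their version of C1, for operators on belief states, conflicts with their version of the KM postulates. No such conflict arises for the operators on belief sets considered here: Example 5.3 and Proposition 5.4 exhibit operators satisfying both U1–U8 and C1.

Section 2 sets out the framework and Section 3 reviews update. Section 4 considers arbitrary priors and proves that avoiding deferral requires C1. Section 5 gives the representation by itineraries. Section 6 combines these results and applies them, and Section 7 concludes. The longer proofs are in the appendix.

## 2. The Framework

We use the framework of Friedman and Halpern (1999), written in terms of sets. The language has finitely many primitive propositions. Let $W$ be the set of consistent truth assignments, or *worlds*, and let $N=|W|\ge 1$. We identify a formula with its set of worlds, and often write $w$ for $\{w\}$. Identifying equivalent formulas is harmless: in our necessity proofs one may fix a formula for each set, and the priors that we construct ignore the observations.

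### 2.1 Plausibility Measures

A *plausibility measure* on a set $R$ maps the subsets of $R$ to a partially ordered set with least element $\bot=\mathrm{Pl}(\emptyset)$ and greatest element $\mathrm{Pl}(R)$. It must satisfy A1, and is *qualitative* if it also satisfies A2 and A3.

> **A1** If $E\subseteq F$, then $\mathrm{Pl}(E)\le \mathrm{Pl}(F)$.
>
> **A2** If $E,F,G$ are pairwise disjoint, $\mathrm{Pl}(E\cup F)>\mathrm{Pl}(G)$, and $\mathrm{Pl}(E\cup G)>\mathrm{Pl}(F)$, then $\mathrm{Pl}(E)>\mathrm{Pl}(F\cup G)$.
>
> **A3** If $\mathrm{Pl}(E)=\mathrm{Pl}(F)=\bot$, then $\mathrm{Pl}(E\cup F)=\bot$.

### 2.2 Systems and Conditioning

A *run* determines an infinite sequence of worlds $r_0,r_1,\ldots$, called its *trajectory*. It also determines observations $o_1,o_2,\ldots\subseteq W$, with $r_m\in o_m$. It may carry further information that the language does not describe. A *system* is a set $R$ of runs with a qualitative plausibility measure on $R$, called the *prior*.

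A *history* is a finite sequence of worlds $h=(h_0,\ldots,h_n)$. For a set $Y$ of histories of equal length, $[Y]$ is the set of runs whose trajectory begins with a member of $Y$. A *box* is a set of histories that is a Cartesian product of subsets of $W$.

Let $\sigma=\langle O_1,\ldots,O_n\rangle$ be a sequence of observations, which we always take to be nonempty sets. Let $R_\sigma$ be the set of runs whose observations begin with $\sigma$. The histories that fit $\sigma$ form the box
$$X_\sigma=W\times O_1\times\cdots\times O_n.$$

We call a system *regular* if it satisfies two of Friedman and Halpern's conditions.

> **UPD3** $\mathrm{Pl}([B])>\bot$ for every nonempty box $B$.
>
> **UPD4** For every $\sigma$ and all boxes $B,B'\subseteq X_\sigma\times W$, we have $\mathrm{Pl}([B]\cap R_\sigma)\ge\mathrm{Pl}([B']\cap R_\sigma)$ if and only if $\mathrm{Pl}([B])\ge\mathrm{Pl}([B'])$.

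Since $[B\times W]=[B]$, UPD4 also applies to boxes contained in $X_\sigma$. It transfers strict comparisons as well as weak ones. Together with UPD3, it implies $\mathrm{Pl}(R_\sigma)>\bot$.

Beliefs are obtained by conditioning. After $\sigma$, the agent in a regular system *believes* $Y\subseteq X_\sigma$ if
$$\mathrm{Pl}([Y]\cap R_\sigma)>\mathrm{Pl}([X_\sigma\setminus Y]\cap R_\sigma).$$
She *rules out* $h\in X_\sigma$ if she believes $X_\sigma\setminus\{h\}$. Otherwise, $h$ is an *explanation* of $\sigma$. Her beliefs about the present are described by $K(\sigma)$, the set of worlds $c$ such that she does not believe $\{h\in X_\sigma:h_n\ne c\}$.

**Lemma 2.1.** *The following hold in a regular system.*

*(a) $K(\sigma)$ is nonempty, and after $\sigma$ the agent believes that the current world is in $D$ if and only if $K(\sigma)\subseteq D$.*

*(b) If $X_{\sigma'}\subseteq X_\sigma$ and $h\in X_{\sigma'}$ is an explanation of $\sigma$, then the last world of $h$ is in $K(\sigma')$.*

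*(c) $K(\sigma)$ is the set of last worlds of the explanations of $\sigma$.*

**Proof:** See Appendix A.1. ∎

### 2.3 Priors from Orderings

Our priors come from a variant of Friedman and Halpern's passage from preference orders to plausibility measures. Let $\mathcal F$ be a nonempty set of total preorders on trajectories, with smaller meaning more plausible. Take as runs all pairs consisting of a trajectory and a sequence of observations true along it, and compare runs by their trajectories.

For sets of runs, write $E\trianglerighteq F$ if either $F\subseteq E$ or, for every preorder in $\mathcal F$, some run in $E$ strictly precedes all runs in $F\setminus E$.

Call $h\in X_\sigma$ *best* for $\sigma$ under a preorder if no trajectory extending another member of $X_\sigma$ strictly precedes all trajectories extending $h$.

**Lemma 2.2.** *There is a regular system $\mathcal I(\mathcal F)$ on these runs in which $\mathrm{Pl}(E)\ge\mathrm{Pl}(F)$ if and only if $E\trianglerighteq F$. Its explanations of $\sigma$ are the histories that are best for $\sigma$ under at least one member of $\mathcal F$.*

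**Proof:** See Appendix A.1. ∎

## 3. Review of Update

An *operator* $\diamond$ maps a set $A\subseteq W$ of worlds considered possible and an observation $O\subseteq W$ to a new set $A\diamond O$. By convention, the result is empty if either argument is empty. Iterated updates associate to the left. The KM postulates read as follows.

- **(U1)** $A\diamond O\subseteq O$.
- **(U2)** If $A\subseteq O$, then $A\diamond O=A$.
- **(U3)** If $A$ and $O$ are nonempty, so is $A\diamond O$.
- **(U4)** Equivalent arguments give equivalent results. (This is built into our notation.)
- **(U5)** $(A\diamond O)\cap P\subseteq A\diamond(O\cap P)$.
- **(U6)** If $A\diamond O\subseteq P$ and $A\diamond P\subseteq O$, then $A\diamond O=A\diamond P$.
- **(U7)** $(w\diamond O)\cap(w\diamond P)\subseteq w\diamond(O\cup P)$ for each world $w$.
- **(U8)** $(A\cup A')\diamond O=(A\diamond O)\cup(A'\diamond O)$.

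An operator is *pointwise* if it satisfies U1–U4 and U8, and is a *KM update* if it satisfies U1–U8. In this notation, the additional postulate is

- **(C1)** If $P\subseteq O$, then $A\diamond O\diamond P=A\diamond P$.

Katsuno and Mendelzon (1991) show that $\diamond$ is a KM update if and only if there are strict partial orders $<_w$ on $W$, with $w<_w v$ for all $v\ne w$, such that
$$A\diamond O=\bigcup_{w\in A}\min(O,<_w).$$

A regular system *captures* $\diamond$ if $K(\sigma\cdot O)=K(\sigma)\diamond O$ for every $\sigma$ and every nonempty $O$. Friedman and Halpern's class $\mathcal C^U$ consists of the regular systems that satisfy two more conditions. Environment states must correspond one-to-one with worlds (UPD1). The prior must be lexicographic, comparing histories by the size of the first transition on which they differ (UPD2).

**Theorem 3.1** (Friedman & Halpern, 1999, Theorem 6.2). *An operator is a KM update if and only if some system in $\mathcal C^U$ captures it.*

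**Example 3.2.** The following is their borrowed-car story, which they credit to Boutilier. The agent observes, at times 1 through 4,
$$\textit{parked}\wedge\textit{full},\qquad \textit{true},\qquad \textit{parked},\qquad \neg\textit{full}.$$
She is indoors at time 2, so someone could have used the car then. A lexicographic prior, however, prefers a history in which nothing happens before time 4. The agent therefore believes that the fuel disappeared between times 3 and 4. ∎

## 4. Update with Arbitrary Priors

We first determine which pointwise operators can be captured at all once UPD1 and UPD2 are dropped.

**Theorem 4.1.** *A pointwise operator is captured by some regular system if and only if it satisfies U5 and U6.*

**Proof:** The construction combines Friedman and Halpern's lexicographic priors with the decomposition of choice functions into linear orders due to Aizerman and Malishevski (1981). See Appendix A.2. ∎

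We next state the defect of Example 3.2 without reference to the form of the prior. The *change sequence* $\mathrm{ch}(h)$ of a history or trajectory $h$ is obtained by collapsing each block of consecutive equal worlds to one world. A history $h'\ne h$ is an *earlier timing* of $h$ if the two have the same length and the same change sequence, and for every $j$ the $j$th change occurs no later in $h'$ than in $h$. For example, if $w,a,c$ are distinct, then $(w,a,c,c)$ is an earlier timing of $(w,w,a,c)$.

**Definition 4.2.** A regular system *defers on* $\sigma$ if some explanation of $\sigma$ has an earlier timing that lies in $X_\sigma$ but is ruled out. It *defers* if it defers on some $\sigma$. It is *timing-neutral* if, for every $\sigma$, any two members of $X_\sigma$ with the same change sequence are either both explanations or both ruled out. ∎

A timing-neutral system does not defer. Absence of deferral is a weaker demand, since it allows the agent to prefer early changes. Even this weaker demand forces C1.

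**Theorem 4.3.** *Suppose that a regular system captures a pointwise operator that violates C1. Then the system defers on some sequence of at most four observations.*

**Proof:** From a violation of C1 we construct a sequence of observations after which some world $c$ is considered possible. We then strengthen the next-to-last observation so that it still permits $c$, but $c$ is no longer considered possible at the end. By Lemma 2.1(b), the original observations already rule out every history that reaches $c$ one step early and stays there. See Appendix A.2 for the details. ∎

The theorem makes no assumption about the agent's initial beliefs, and it allows the environment to have hidden components.

## 5. Capturing Update Without Deferral

An *itinerary* is a sequence $\xi$ of worlds, indexed by a nonzero ordinal, in which every world occurs at or after every position. A position measures progress along a course of events, and is unrelated to the time in a run. In one time step the world may stay where it is or advance through many positions.

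For nonempty $O$, let $\mathrm{next}_\xi(s,O)$ be the least position $t\ge s$ with $\xi(t)\in O$. The progress that a history requires is given by
$$\tau_\xi(h_0)=\mathrm{next}_\xi(0,h_0),\qquad 
\tau_\xi(h_0,\ldots,h_{m+1})=\mathrm{next}_\xi\bigl(\tau_\xi(h_0,\ldots,h_m),\,h_{m+1}\bigr).$$
For a trajectory, $\tau_\xi$ is the supremum of its values on the finite prefixes. Repeating a world requires no progress, so $\tau_\xi$ depends only on the change sequence.

We also allow a *penalty* $\beta$, which is any function from change sequences to natural numbers and serves to break ties. Let $\preceq_{\xi,\beta}$ compare trajectories $r$ by the pairs $(\tau_\xi(r),\beta(\mathrm{ch}(r)))$, giving priority to the first coordinate.

A nonempty set $\Xi$ of itineraries is *closed* if the ways in which an itinerary can continue depend only on the world it has reached.

> **IT1** If $\xi\in\Xi$, then the tail of $\xi$ starting at any position is in $\Xi$.
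>
> **IT2** If $\xi,\eta\in\Xi$ and $\xi(s)=\eta(0)$, then the part of $\xi$ before $s$, followed by $\eta$, is in $\Xi$.

We call the operation in IT2 *splicing*. Let $\mathcal C^T$ be the class of systems
$$\mathcal I(\Xi,\beta)=\mathcal I(\{\preceq_{\xi,\beta}:\xi\in\Xi\}),$$
where $\Xi$ is closed and $\beta$ is a penalty. A closed set also defines an operator, which moves forward until the observation first holds:
$$A\diamond_\Xi O=\{\xi(\mathrm{next}_\xi(0,O)):\xi\in\Xi,\ \xi(0)\in A\}\qquad(O\neq\emptyset).$$

**Proposition 5.1.** *If $\Xi$ is closed, then $\diamond_\Xi$ is pointwise. For every penalty $\beta$, the system $\mathcal I(\Xi,\beta)$ is regular and timing-neutral, has $K(\langle\,\rangle)=W$, and captures $\diamond_\Xi$.*

**Proof:** See Appendix A.3. ∎

We can now state the counterpart of Theorem 3.1 for these priors.

**Theorem 5.2.** *An operator satisfies U1–U4, U8, and C1 if and only if some system in $\mathcal C^T$ captures it. In that case the itineraries can be taken to have length at most $\omega^{N-1}$, and the penalty can be chosen arbitrarily.*

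**Proof:** The main task is, given $c\in w\diamond O$, to build an itinerary from $w$ that first enters $O$ at $c$ and that agrees with $\diamond$ from every one of its positions. One inclusion in C1 maintains agreement with $\diamond$. The other keeps $c$ reachable. When the construction cycles forever, we continue at a limit ordinal. See Appendix A.3. ∎

**Example 5.3.** We return to the borrowed car. There are four worlds:

- $w$: parked, with a full tank;
- $v$: away, with a full tank;
- $u$: parked, with the tank not full;
- $z$: away, with the tank not full.

Let $\Xi$ consist of $w,v,u,z,w,v,u,z,\ldots$ and its tails. The car is driven off, comes back with less fuel, is taken to be refueled, and comes back full. This set is closed. The operator $\diamond_\Xi$ is a KM update, since it is given by the linear orders that list the cycle starting from each world. Let $\beta$ count the changes in a finite change sequence that are not edges of the cycle, and let it be $0$ on infinite sequences.

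Fix $\xi\in\Xi$, and let $t$ be the first position of $w$. After the first three observations of Example 3.2, the least possible progress is $t$. The agent thus believes that the world was $w$ at times 1, 2, and 3.

After the fourth observation, the least possible progress is $t+2$. At times 1 through 4, a history attaining this value is one of
$$(w,w,w,u),\qquad (w,w,u,u),\qquad (w,u,u,u),\qquad (w,v,u,u).$$
The first three contain the penalized change from $w$ to $u$. The last, preceded by $w$ at time 0, has progress $t+2$ and penalty $0$. So every explanation has the last form.

The agent now believes that the car was away at time 2, although at time 3 she believed the opposite. Her beliefs about the present obey U1–U8 throughout. ∎

The bound on the length of itineraries cannot be lowered, even for KM updates.

**Proposition 5.4.** *Let $W=\{1,\ldots,N\}$ with $N\ge2$. Let $\diamond$ be the pointwise operator with $w\diamond O=\{w\}$ if $w\in O$, and $w\diamond O=\{\min O\}$ for all other nonempty $O$. Then $\diamond$ satisfies U1–U8 and C1. If $\Xi$ is closed and $\diamond_\Xi=\diamond$, then every member of $\Xi$ has length at least $\omega^{N-1}$.*

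**Proof:** See Appendix A.3. ∎

## 6. Synthesis

The two preceding sections combine to give our main result.

**Theorem 6.1.** *Let $\diamond$ be a pointwise operator over a finite language, for instance a KM update. The following are equivalent.*

*(a) $\diamond$ satisfies C1.*

*(b) Some system in $\mathcal C^T$ captures $\diamond$.*

*(c) Some timing-neutral regular system captures $\diamond$.*

*(d) Some regular system that does not defer captures $\diamond$.*

*(e) Some regular system that does not defer on any sequence of at most four observations captures $\diamond$.*

**Proof:** Theorem 5.2 shows that (a) implies (b), and Proposition 5.1 that (b) implies (c). The implications from (c) to (d) and from (d) to (e) hold by definition. Theorem 4.3 shows that (e) implies (a). ∎

Table 1 places this result beside Theorems 3.1 and 4.1.

| Class of systems | Restriction | Pointwise operators captured |
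|---|---|---|
| Regular systems | None beyond regularity | Those satisfying U5, U6 |
| $\mathcal C^U$ | Lexicographic prior | Those satisfying U5, U6, U7 |
| Regular systems that do not defer | No deferral | Those satisfying C1 |
| $\mathcal C^T$ | Prior of least progress | Those satisfying C1 |

*Table 1: Restrictions on systems and the corresponding postulates.*

For a KM update, C1 can be tested on four worlds at a time.

**Proposition 6.2.** *A KM update with orders $<_w$ satisfies C1 if and only if the following hold for all $w,a,b,c$.*

> **T1** If $b<_w c$, then $b<_w a$ or $b<_a c$.
>
> **T2** If $a<_w c$ and $b<_a c$, then $b<_w c$.

*Both conditions hold automatically unless the four worlds are distinct. In particular, every KM update on at most three worlds is captured by a timing-neutral regular system.*

**Proof:** See Appendix A.4. ∎

For linear orders, a frame condition of this kind is used by Dorr and Mandelkern (2024).

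Suppose for the rest of this section that all truth assignments are consistent. Identify a world with the set of propositions true in it, and write $\triangle$ for symmetric difference. Winslett's operator has $b<_w c$ when $b\triangle w\subsetneq c\triangle w$. Forbus's operator has $b<_w c$ when $|b\triangle w|<|c\triangle w|$.

**Corollary 6.3.** *If there are at least two propositions, then every regular system that captures Winslett's or Forbus's operator defers.*

**Proof:** For both operators, T1 fails at $w=\emptyset$, $a=\{p\}$, $b=\{q\}$, $c=\{p,q\}$. ∎

These operators have a canonical repair. Let $\Xi$ consist of the itineraries of length $\omega$ that flip exactly one proposition at each step. This set is closed; call its operator $\diamond_{\rm flip}$. Thus $c\in w\diamond_{\rm flip}O$ when some path of single flips from $w$ first enters $O$ at $c$.

**Proposition 6.4.** *Let $\diamond$ be Winslett's or Forbus's operator, over at least one propositional variable. Consider the pointwise operators $\diamond'$ that satisfy C1 and have $w\diamond O\subseteq w\diamond' O$ for all $w$ and $O$. Then $\diamond_{\rm flip}$ is one of them, and $w\diamond_{\rm flip}O\subseteq w\diamond'O$ for each of them.*

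**Proof:** See Appendix A.4. ∎

With the worlds of Corollary 6.3, $c$ lies in both $w\diamond_{\rm flip}\{a,c\}$ and $w\diamond_{\rm flip}\{b,c\}$, but not in $w\diamond_{\rm flip}\{a,b,c\}$. So $\diamond_{\rm flip}$ violates U7. It is covered by Theorem 5.2, but not by Theorem 3.1.

## 7. Conclusion

Over a finite language, and under UPD3 and UPD4, postulate C1 separates the update operators that force deferral from those that do not. When C1 holds, deferral is an artifact of the lexicographic prior, and the same operator is captured by a prior that ignores timing. When C1 fails, the agent's beliefs about the present already commit her to a bias about the past.

Our arguments use finiteness, U8, and regularity. We make no claim about infinite languages, or about systems with impossible transitions or informative observations. Friedman and Halpern observe that impossible transitions can invalidate U8, so it would be useful to know what replaces C1 in that setting.

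## Appendix A. Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** For $Y\subseteq X_\sigma$, write $p(Y)=\mathrm{Pl}([Y]\cap R_\sigma)$.

(a) The agent believes $X_\sigma$, since $\mathrm{Pl}(R_\sigma)>\bot$, and she does not believe $\emptyset$. By A1, the believed sets are closed under supersets.

They are also closed under intersection. Suppose that $Y$ and $Z$ are believed, and put $E=Y\cap Z$, $F=Y\setminus Z$, and $G=X_\sigma\setminus Y$. Then $p(E\cup F)>p(G)$, and
$$p(E\cup G)\ge p(Z)>p(X_\sigma\setminus Z)\ge p(F).$$
By A2, $E$ is believed.

Intersecting over the finitely many $c\notin K(\sigma)$, we see that the agent believes that the current world is in $K(\sigma)$. Hence $K(\sigma)\neq\emptyset$, and she believes that the current world is in $D$ whenever $K(\sigma)\subseteq D$. Conversely, if she believes that it is in $D$, closure under supersets shows that no $c\notin D$ belongs to $K(\sigma)$.

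(b) Let $c$ be the last world of $h$, and suppose that $c\notin K(\sigma')$. Split $X_{\sigma'}$ into the box $B'$ of histories that end in $c$ and the box $B$ of those that do not. Then
$$\mathrm{Pl}([B]\cap R_{\sigma'})>\mathrm{Pl}([B']\cap R_{\sigma'}).$$
UPD4 for $\sigma'$ gives $\mathrm{Pl}([B])>\mathrm{Pl}([B'])$, and UPD4 for $\sigma$ then gives $p(B)>p(B')$. Since $B\subseteq X_\sigma\setminus\{h\}$ and $h\in B'$, A1 implies that $h$ is ruled out after $\sigma$. This is a contradiction.

(c) By (b) with $\sigma'=\sigma$, every explanation ends in $K(\sigma)$. If all histories in $X_\sigma$ that end in $c$ are ruled out, closure under intersection gives $c\notin K(\sigma)$. ∎

**Proof of Lemma 2.2.** The relation $\trianglerighteq$ is reflexive. For transitivity, suppose that $E\trianglerighteq F\trianglerighteq G$. If $G\subseteq F\subseteq E$, we are done. If just one of these inclusions holds, the witnesses for the other comparison also witness $E\trianglerighteq G$.

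If neither holds, fix a preorder in $\mathcal F$. Choose $e\in E$ strictly preceding all of $F\setminus E$, and $f\in F$ strictly preceding all of $G\setminus F$. If $f\notin E$, then $e$ precedes $f$, and we use $e$. If $f\in E$, we use a smallest one of $e,f$. In either case a run in $E$ strictly precedes all of $(F\setminus E)\cup(G\setminus F)$, which contains $G\setminus E$.

Let $\mathrm{Pl}(E)$ be the equivalence class of $E$ under this preorder. A1 is immediate. Since $\mathcal F$ is nonempty, $\emptyset\trianglerighteq E$ holds only for $E=\emptyset$. This gives A3 and UPD3.

For disjoint $E$ and $F$ we have the following.

> (†) $\mathrm{Pl}(E)>\mathrm{Pl}(F)$ if and only if, for every preorder in $\mathcal F$, some run in $E$ strictly precedes all runs in $F$.

Both sides fail if $E$ is empty, and both hold if only $F$ is empty. If neither is empty, the right side says that $E\trianglerighteq F$, and it excludes $F\trianglerighteq E$.

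For A2, assume its premises and fix a preorder. By (†), some run in $E\cup F$ strictly precedes all of $G$, and some run in $E\cup G$ strictly precedes all of $F$. A smallest one of these two runs strictly precedes all of $F\cup G$, and therefore lies in $E$. Now apply (†).

If $B\subseteq X_\sigma\times W$, the same trajectories occur in $[B]$ and in $[B]\cap R_\sigma$. This holds whether or not $B$ is a box, so it also holds for differences of boxes. The definition of $E\trianglerighteq F$ involves only the trajectories occurring in $E$ and in $F\setminus E$, and UPD4 follows.

Finally, (†) applied to $[X_\sigma\setminus\{h\}]\cap R_\sigma$ and $[h]\cap R_\sigma$ says that $h$ is ruled out exactly when it is best under no member of $\mathcal F$. ∎

### A.2 Proofs for Section 4

By Lemma 2.1, $K(\langle w\rangle)=\{w\}$ in every regular system. So if the system captures $\diamond$, then
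$$K(\langle w,O_2,\ldots,O_n\rangle)=w\diamond O_2\diamond\cdots\diamond O_n.\tag{1}$$

**Proof of Theorem 4.1.** Suppose that a regular system captures the pointwise operator $\diamond$. By U8, it suffices to verify U5 and U6 for $A=\{w\}$. The cases with an empty observation are trivial.

For U5, let $c\in(w\diamond O)\cap P$. By (1) and Lemma 2.1(c), the sequence $\langle w,O\rangle$ has an explanation $(x,w,c)$. This history lies in $X_{\langle w,O\cap P\rangle}$, so Lemma 2.1(b) gives $c\in w\diamond(O\cap P)$.

For U6, we first show that
$$w\diamond O\subseteq Q\subseteq O\quad\text{implies}\quad w\diamond Q=w\diamond O.\tag{2}$$
Put $D=w\diamond O$, and write $B_Y=W\times\{w\}\times Y$. U5 gives $D\subseteq w\diamond Q$. By Lemma 2.1(a), UPD4, and A1,
$$\mathrm{Pl}([B_D])>\mathrm{Pl}([B_{O\setminus D}])\ge\mathrm{Pl}([B_{Q\setminus D}]).$$
By UPD4 again, after $\langle w,Q\rangle$ the agent believes that the current world is in $D$. So $w\diamond Q\subseteq D$, proving (2). Under the premises of U6, (2) shows that both $w\diamond O$ and $w\diamond P$ equal $w\diamond(O\cap P)$.

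For the converse, assume U5 and U6. Call a linear order on $W$ *sound at* $w$ if the first element of each nonempty $Q$ belongs to $w\diamond Q$.

List the worlds one by one, always choosing from $w\diamond S$, where $S$ is the set of worlds not yet listed. Any order obtained in this way is sound at $w$. Indeed, when the first element $x$ of $Q$ is listed we have $Q\subseteq S$, and so $x\in w\diamond Q$ by U5.

Given $c\in w\diamond O$, we can arrange that $c$ is the first element of $O$. As long as $w\diamond S$ contains a world outside $O$, list such a world. Eventually $w\diamond S\subseteq O\subseteq S$. Then $w\diamond S=w\diamond O$ by U1 and U6, and we list $c$.

Now choose any linear order on $W$ for time 0, and for each $m\ge1$ and each $w$, choose an order sound at $w$. Compare distinct trajectories at the first time $m$ at which they differ. For $m\ge1$, use the order chosen for $m$ and their common world at time $m-1$. Let $\mathcal F$ contain the resulting linear orders, for all such choices.

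Under each of these orders, $\sigma$ has exactly one best history. It starts with the first world of $W$, and at each time $m\ge 1$ takes the first element of $O_m$. As the choices vary, these histories are exactly those with $h_m\in h_{m-1}\diamond O_m$ for all $m\geq1$. By Lemmas 2.2 and 2.1(c) and U8,
$$K(\sigma)=W\diamond O_1\diamond\cdots\diamond O_n$$
in $\mathcal I(\mathcal F)$. So this system captures $\diamond$. ∎

**Proof of Theorem 4.3.** By U8, there are a world $w$ and sets $P\subseteq O$ such that $w\diamond O\diamond P\ne w\diamond P$. Necessarily $P\neq\emptyset$. There are two cases.

*Case 1: some $c\in w\diamond P$ is not in $w\diamond O\diamond P$.* Let
$$\sigma=\langle w,\ O\cup\{w\},\ P\rangle,\qquad \sigma'=\langle w,\ O,\ P\rangle.$$
By (1) and U2, $c\in K(\sigma)$ and $c\notin K(\sigma')$. By Lemma 2.1(c), $\sigma$ has an explanation $h=(x,w,y,c)$. By Lemma 2.1(b), no member of $X_{\sigma'}$ ending in $c$ is an explanation of $\sigma$.

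It follows that $y\notin O$, so $y=w$. Since $c\in O$, we have $c\ne w$. The history $(x,w,c,c)$ is therefore an earlier timing of $h=(x,w,w,c)$. It lies in $X_{\sigma'}\subseteq X_\sigma$ and ends in $c$, so it is ruled out after $\sigma$.

*Case 2: some $c\in w\diamond O\diamond P$ is not in $w\diamond P$.* By U8, there is $a\in w\diamond O$ with $c\in a\diamond P$. Clearly $a\ne w$. By Theorem 4.1, U5 holds. Since $P\cup\{a\}\subseteq O$, it gives $a\in w\diamond(P\cup\{a\})$. Let
$$\sigma=\langle w,\ \{w,a\},\ P\cup\{a\},\ P\rangle,\qquad \sigma'=\langle w,\ \{w,a\},\ P,\ P\rangle.$$
By (1), U1, and U2,
$$K(\sigma)=w\diamond(P\cup\{a\})\diamond P,\qquad K(\sigma')=w\diamond P.$$
So $c\in K(\sigma)$ and $c\notin K(\sigma')$.

Take an explanation $h=(x,w,y,z,c)$ of $\sigma$. By Lemma 2.1(b), $h\notin X_{\sigma'}$. Hence $z=a\notin P$, and in particular $a\ne c$. Thus $h$ is $(x,w,w,a,c)$ or $(x,w,a,a,c)$. In both cases $(x,w,a,c,c)$ is an earlier timing of $h$. It lies in $X_{\sigma'}\subseteq X_\sigma$ and ends in $c$, so it is ruled out after $\sigma$. ∎

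### A.3 Proofs for Section 5

**Proof of Proposition 5.1.** By IT1, every world begins some member of $\Xi$. It follows directly from the definition that $\diamond_\Xi$ is pointwise. The system is regular by Lemma 2.2.

Fix $\xi\in\Xi$ and a history $h$. The trajectory that follows $h$ and then stays constant has value $(\tau_\xi(h),\beta(\mathrm{ch}(h)))$. Every other trajectory extending $h$ contains a further change, and so has larger $\tau_\xi$. Hence the best histories for $\sigma$ under $\preceq_{\xi,\beta}$ are those that minimize this pair over $X_\sigma$. The pair depends only on $\mathrm{ch}(h)$, so by Lemma 2.2 the system is timing-neutral.

For $\sigma=\langle O_1,\ldots,O_n\rangle$, put $t_0=0$ and $t_m=\mathrm{next}_\xi(t_{m-1},O_m)$, and write $t_\xi(\sigma)=t_n$. By induction on $m$, every $h\in X_\sigma$ satisfies $\tau_\xi(h_0,\ldots,h_m)\ge t_m$. The history $(\xi(t_0),\ldots,\xi(t_n))$ attains equality at every $m$. So every best history has progress $t_\xi(\sigma)$, and ends in the world at that position. By Lemmas 2.2 and 2.1(c),
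$$K(\sigma)=\{\xi(t_\xi(\sigma)):\xi\in\Xi\}.\tag{3}$$
In particular, $K(\langle\,\rangle)=W$.

Applying IT1 at position $t_\xi(\sigma)$ and using (3), we get $K(\sigma\cdot O)\subseteq K(\sigma)\diamond_\Xi O$.

Conversely, let $c\in K(\sigma)\diamond_\Xi O$. There are $\xi,\eta\in\Xi$ such that $\eta(0)=\xi(t_\xi(\sigma))$ and $\eta$ first enters $O$ at the world $c$. Splice $\eta$ onto $\xi$ at $t_\xi(\sigma)$ to obtain $\zeta\in\Xi$. Since $\zeta$ agrees with $\xi$ up to and including that position, $t_\zeta(\sigma)=t_\xi(\sigma)$. Hence $\zeta(t_\zeta(\sigma\cdot O))=c$, and $c\in K(\sigma\cdot O)$ by (3). ∎

For the next two lemmas, fix a pointwise operator $\diamond$ that satisfies C1. It satisfies U5: if $x\in(A\diamond O)\cap P$, then by U1, U2, U8, and C1,
$$x\in x\diamond(O\cap P)\subseteq A\diamond O\diamond(O\cap P)=A\diamond(O\cap P).$$

A *word* is a sequence $\xi$ of worlds indexed by a nonzero ordinal. A pair $(s,t)$ of positions with $s\le t$ is *good* if $\xi(t)\in\xi(s)\diamond Q$ for every set $Q$ such that $t$ is the first position from $s$ onward whose world is in $Q$. By U2, $(s,s)$ is always good. A word is *legal* if all its pairs are good.

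**Lemma A.1.** *Let $s\le p\le t$. If $(s,q)$ is good for all $q\in[s,p]$ and $(p,t)$ is good, then $(s,t)$ is good.*

**Proof:** We may assume that $p<t$. Suppose that $t$ is the first position from $s$ whose world is in $Q$. Let $a=\xi(p)$, and let $q\le p$ be the first position of $a$ from $s$ onward. Then $q$ is the first position from $s$ whose world is in $Q\cup\{a\}$, so $a\in\xi(s)\diamond(Q\cup\{a\})$. Since $(p,t)$ is good, $\xi(t)\in a\diamond Q$. By U8 and C1,
$$\xi(t)\in\xi(s)\diamond(Q\cup\{a\})\diamond Q=\xi(s)\diamond Q.\qquad∎$$

Taking $p$ to be the point of the splice, we see that splicing two legal words gives a legal word. Tails of legal words are legal. So is the union of a chain of legal words, each extending the earlier ones, because the goodness of $(s,t)$ depends only on the positions from $s$ to $t$.

**Lemma A.2.** *Let $c\in w\diamond O$. There is a legal word that starts with $w$, has a last position $t<\omega^{N-1}$, has $c$ at that position, and has no world of $O$ at any earlier position.*

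**Proof:** If $w\in O$, then $c=w$ by U2, and the one-element word suffices. Otherwise put $\xi(0)=w$, and extend $\xi$ by transfinite recursion. Until the recursion stops, we maintain the following invariant.

> The word constructed so far is legal, and each world $x$ in it satisfies $x\notin O$ and $c\in x\diamond O$.

The invariant passes to unions at limit stages.

*The next world.* Suppose that $\xi$ is defined below $t>0$. For $s<t$, let $S_s=\{\xi(p):s\le p<t\}$. These sets are nonempty and finite, and they decrease with $s$. So there are $s_0<t$ and $S$ such that $S_s=S$ for all $s\in[s_0,t)$. Choose $a\in S$. The invariant gives $O\subseteq W\setminus S$, so by C1,
$$c\in a\diamond O=a\diamond(W\setminus S)\diamond O.$$
By U8, there is $x\in a\diamond(W\setminus S)$ with $c\in x\diamond O$. Put $\xi(t)=x$. By U1, $x\notin S$.

*Legality.* Let $s<t$. Choose $p\in[\max(s,s_0),t)$ with $\xi(p)=a$. Suppose that $t$ is the first position from $p$ whose world is in $Q$. Since $S_p=S$, we have $x\in Q\subseteq W\setminus S$, and U5 gives $x\in a\diamond Q$. So $(p,t)$ is good. By Lemma A.1, $(s,t)$ is good.

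If $x\in O$, then $c\in x\diamond O=\{x\}$, and we stop with the required word. Otherwise the invariant still holds.

*Termination.* We show by induction on $k\ge0$ that if position $s+\omega^k$ is ever defined, then at least $k+2$ distinct worlds occur in $[s,s+\omega^k]$.

For $k=0$, the set $S$ at stage $s+1$ is $\{\xi(s)\}$, and $\xi(s+1)\notin S$.

For the inductive step, consider stage $t=s+\omega^{k+1}$, with its $s_0$ and $S$. For a sufficiently large integer $j$, the interval $[s_0,t)$ contains
$$[\,s+\omega^k\cdot j,\ s+\omega^k\cdot(j+1)\,].$$
Thus $|S|\ge k+2$. Every member of $S$ occurs in $[s,t)$, and $\xi(t)\notin S$. So at least $k+3$ worlds occur in $[s,t]$.

If position $\omega^{N-1}$ were defined, there would be $N+1$ distinct worlds. The recursion therefore stops earlier. ∎

**Proof of Theorem 5.2.** Suppose that $\mathcal I(\Xi,\beta)$ captures $\diamond$. By Proposition 5.1 it also captures $\diamond_\Xi$, and $K(\langle A\rangle)=W\diamond_\Xi A=A$ for every nonempty $A$. Hence, for nonempty $A$ and $O$,
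$$A\diamond O=K(\langle A,O\rangle)=A\diamond_\Xi O.$$
So $\diamond=\diamond_\Xi$, which is pointwise. The system is timing-neutral, so $\diamond$ satisfies C1 by Theorem 4.3.

Conversely, let $\diamond$ be pointwise and satisfy C1. Let $\Xi$ be the set of all legal itineraries of length at most $\omega^{N-1}$. We use two facts of ordinal arithmetic: the ordinals below $\omega^{N-1}$ are closed under addition, and $s+\omega^{N-1}=\omega^{N-1}$ for $s<\omega^{N-1}$.

We first show that every word given by Lemma A.2 extends to a member of $\Xi$. Let $v_1,v_2,\ldots$ list every world infinitely often. By U1 and U3, $v_j\in x\diamond v_j$ for every world $x$. For $j=1,2,\ldots$ in turn, use Lemma A.2 to obtain a legal word leading from the current last world to $v_j$, and splice it on at the last position. Each resulting word is legal and has its last position below $\omega^{N-1}$. Their union is legal, has length at most $\omega^{N-1}$, and contains every world at or after every position. So it belongs to $\Xi$.

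In particular, $\Xi$ is nonempty. Taking tails and splicing preserve legality, the property of being an itinerary, and the bound on length. So $\Xi$ is closed.

Legality gives $w\diamond_\Xi O\subseteq w\diamond O$. Lemma A.2 and the extension just described give the reverse inclusion. By U8, $\diamond_\Xi=\diamond$. By Proposition 5.1, $\mathcal I(\Xi,\beta)$ captures $\diamond$ for every penalty $\beta$. ∎

**Proof of Proposition 5.4.** The operator is the KM update in which $<_w$ lists $w$ first and then the other worlds in increasing order. To check C1, let $\emptyset\ne P\subseteq O$. If $w\in O$, the first update does nothing. If $w\notin O$, then $w\diamond O\diamond P=(\min O)\diamond P$. This equals $\{\min P\}$ whether or not $\min O\in P$, and so it equals $w\diamond P$.

Now let $\Xi$ be closed with $\diamond_\Xi=\diamond$, and let $\xi\in\Xi$. By IT1, $\xi$ is legal. We claim that for $2\le j\le N$,
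$$\xi(s)<j\quad\text{implies}\quad\mathrm{next}_\xi(s,\{j,\ldots,N\})\ge s+\omega^{j-2}.$$
This is clear for $j=2$.

Assume the claim for some $j<N$. Let $\xi(s)\le j$, and let $t=\mathrm{next}_\xi(s,\{j+1,\ldots,N\})$. For $p\in[s,t)$ and $i\in\{1,j\}$, we have $\xi(p)\diamond\{i,j+1,\ldots,N\}=\{i\}$. By legality, $i$ occurs in $[p,t)$. Thus $[s,t)$ contains infinitely many successive passages from world $1$ to world $j$. Each advances the position by at least $\omega^{j-2}$, so $t\ge s+\omega^{j-1}$. This proves the claim.

An itinerary contains infinitely many successive passages from $1$ to $N$. By the claim, its length is at least $\omega^{N-2}\cdot\omega=\omega^{N-1}$. ∎

### A.4 Proofs for Section 6

**Proof of Proposition 6.2.** Assume C1, and put $O=\{a,b,c\}$ and $P=\{b,c\}$.

For T1, suppose that $b<_w c$ but not $b<_w a$. By transitivity, $c<_w a$ fails too, so $a\in w\diamond O$. Then $a\diamond P\subseteq w\diamond O\diamond P=w\diamond P=\{b\}$, and hence $b<_a c$.

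For T2, suppose that $a<_w c$ and $b<_a c$. Then $w\diamond O\subseteq\{a,b\}$ and $a\diamond P=b\diamond P=\{b\}$. So $w\diamond P=w\diamond O\diamond P=\{b\}$, and hence $b<_w c$.

Conversely, assume T1 and T2, and let $P\subseteq O$. Suppose that $a\in w\diamond O$ and $c\in a\diamond P$. If some $b\in P$ had $b<_w c$, then T1 would contradict the minimality of either $a$ or $c$. So $c\in w\diamond P$.

Now suppose that $c\in w\diamond P$. Since $W$ is finite, there is $a\in w\diamond O$ with $a=c$ or $a<_w c$. In the first case $c\in a\diamond P$ by U2. In the second, any $b\in P$ with $b<_a c$ would have $b<_w c$ by T2, which is impossible. So again $c\in a\diamond P$. Thus $w\diamond O\diamond P=w\diamond P$, and C1 follows by U8.

It remains to consider coincidences among the four worlds. The premise of T1 excludes $c=w$ and $c=b$. Its conclusion is immediate if $a\in\{w,b,c\}$, and also if $b=w\ne a$. The premises of T2 exclude $c\in\{w,a,b\}$. Its conclusion is immediate if $a=w$, $b=a$, or $b=w$. The last assertion now follows from Theorem 6.1. ∎

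**Proof of Proposition 6.4.** By Proposition 5.1 and Theorem 5.2, $\diamond_{\rm flip}$ is pointwise and satisfies C1. Let $c\in w\diamond O$, and take a shortest path of single flips from $w$ to $c$. For both operators, every world before $c$ on this path is below $c$ in $<_w$, and so lies outside $O$. Hence $c\in w\diamond_{\rm flip}O$.

Now let $\diamond'$ be as in the statement, and let $w=x_0,\ldots,x_k=c$ be a path of single flips that first enters $O$ at $x_k$. For $i<k$,
$$x_{i+1}\in x_i\diamond(W\setminus\{x_i\})\subseteq x_i\diamond'(W\setminus\{x_i\}).$$
Since $O\subseteq W\setminus\{x_i\}$, U8 and C1 give $x_{i+1}\diamond'O\subseteq x_i\diamond'O$. By U2, $c\in c\diamond'O$, and therefore $c\in w\diamond'O$. ∎
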